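# Momentum without transport removes the noise floor of Riemannian adaptive optimization methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a constant step size and a constant mini-batch size, stochastic gradient methods stall at a noise floor, and in Euclidean space momentum does not remove it. This paper shows that momentum does remove it in the Riemannian framework of Sakai and Iiduka, where the momentum is stored in the ambient space and never transported. For a momentum parameter $\beta$, the floor is $\mathcal O(\sqrt{1-\beta})$, and averaging all past gradients gives the rate $\mathcal O(1/\sqrt K)$ with a constant step size and batch size one. These bounds hold for AMSGrad on products of spheres and for scalar preconditioners on the Stiefel and Grassmann manifolds. On the sphere, we compute the leading constant of the floor and find that it does not depend on the step size. We also prove that transporting the momentum destroys the effect, and that the effect is governed locally by strict convexity of the embedding.

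## 1 Introduction

Riemannian stochastic gradient descent (RSGD) (Bonnabel, 2013) and its adaptive variants (Bécigneul & Ganea, 2019; Kasai et al., 2019) are standard tools for problems such as principal component analysis (PCA) and matrix completion. Gradients at different iterates lie in different tangent spaces, so Riemannian momentum methods usually carry the momentum along by a vector transport.

Sakai & Iiduka (2025) took a simpler route for submanifolds of $\mathbb R^d$. Their versions of Adam and AMSGrad (Reddi et al., 2018) average Riemannian gradients as vectors in $\mathbb R^d$ and project only the search direction. Their analysis concerns the case without momentum. For a constant step size and a batch size $b$, their Theorem 3.5 gives

$$
\mathcal E_K:=\frac1K\sum_{k=1}^K\mathbb E\big[\|\operatorname{grad}f(x_k)\|^2\big]=\mathcal O\Big(\frac1K+\frac1b\Big). \tag{1}
$$

To make the error vanish, they decrease the step size, which gives $\mathcal O(\log K/\sqrt K)$, or increase the batch size.

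Q. Wang et al. (2026) analyzed untransported momentum for equality-constrained problems. Their heavy-ball bound has an additive constant that grows as $\beta\to1$. Zangrando et al. (2026) proved a regret bound for ambient moments on the Stiefel manifold, with decaying step sizes and decaying momentum. Zhu et al. (2026) observed experimentally that omitting transport hardly affects a short-memory momentum but noticeably affects a long-memory one.

In Euclidean space, exponential averaging of gradients leaves the noise floor unchanged to leading order in the step size (Gitman et al., 2019; R. Wang et al., 2024; Everett & Paquette, 2026). One would therefore expect a floor as in (1) for every $\beta$.

### 1.1 Motivations

An average of vectors from different tangent spaces is not tangent. The momentum of Sakai & Iiduka thus has a normal component, which is removed from each search direction but stays in memory. It has no counterpart in Euclidean space or under transport. We ask what this component does, and whether it changes the noise floor.

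### 1.2 Contributions

The first contribution (Theorems 3.5–3.7) is that the normal component removes the floor. For a constant step size, any batch size and any smooth objective,

$$
\mathcal E_K=\mathcal O\Big(\frac1{K\sqrt{1-\beta}}+\sqrt{1-\beta}\Big).
$$

The choice $\beta=1-1/K$ gives $\mathcal E_K=\mathcal O(1/\sqrt K)$ for every constant step size. For step sizes below an explicit threshold, $\beta_k=1-1/k$ gives the same rate without knowledge of $K$. This is the usual rate of RSGD with a tuned, vanishing step size. To our knowledge, no earlier bound for untransported momentum vanishes at a fixed step size and batch size.

The second contribution (Theorem 4.3) is the exact floor on the sphere without preconditioning,

$$
\mathcal E_K\sim\frac{\operatorname{tr}(Q\Sigma)}{\sqrt{2\operatorname{tr}\Sigma}}\sqrt{\frac{1-\beta}{b}},
$$

where $Q$ and $\Sigma$ are the Hessian and the gradient covariance at the minimizer.

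The third contribution identifies what the effect requires. With parallel or projection transport, the floor stays bounded away from zero (Theorem 4.4). Without transport, the rate $\mathcal O(1/\sqrt K)$ holds locally for all objectives with a nondegenerate minimum at a given point if and only if the embedding is strictly convex there (Theorem 4.5).

The mechanism is that curvature turns the normal component into friction. On the sphere, the limiting dynamics is the zero-temperature Nosé–Hoover system, which Karoni et al. (2023; 2026) built into Euclidean optimizers by adding a friction variable; see also Ding et al. (2014). The convergence theorems of Karoni et al. assume exact gradients and a condition of strong convexity type. The effective step size we find resembles the self-tuning of normalized networks (Wu et al., 2018; Arora et al., 2019; Wan et al., 2021). Our proofs use the usual heavy-ball energy and cross term (e.g., Gadat et al., 2018) and occupation measures (Kurtz, 1992). The new ingredient is the monotone quantity in Lemma 3.4(b).

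## 2 Mathematical preliminaries

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the Euclidean inner product and norm. Throughout, $M\subset\mathbb R^d$ is a compact smooth submanifold without boundary, $P_x$ is the orthogonal projection onto $T_xM$, and $R:TM\to M$ is a smooth retraction (Absil et al., 2008). For every smooth scalar or vector function $\varphi$ on $M$,

$$
\|\varphi(R_x(\eta))-\varphi(x)-\mathrm D\varphi(x)[\eta]\|\le\tfrac12L_\varphi\|\eta\|^2\qquad((x,\eta)\in TM) \tag{2}
$$

for some $L_\varphi>0$. This follows from Taylor's theorem for $\|\eta\|\le1$ and from compactness for $\|\eta\|\ge1$ (Boumal et al., 2019).

For $n\perp T_xM$, define the shape operator $A_n:T_xM\to T_xM$ by

$$
A_ny:=-(\mathrm DP_x[y])\,n .
$$

It is minus the Hessian of $\langle n,\cdot\rangle|_M$ at $x$, so it is symmetric.

**Definition 2.1.** $M$ is *strictly convex at* $x$ if $A_n\succ0$ for some $n\perp T_xM$.

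### 2.1 Examples

Suppose that $M$ lies in a sphere centered at the origin. Differentiating $P_xx=0$ gives $A_x=I$, so $M$ is strictly convex everywhere. This covers $\mathbb S^{d-1}$, products of spheres and the Stiefel manifold. A hypersurface is strictly convex at a point exactly when its principal curvatures there are nonzero and have the same sign.

Sakai & Iiduka treat the Grassmann manifold by using Stiefel representatives $X$ and the projection $\eta\mapsto(I-XX^\top)\eta$. Section 3 applies to this implementation under (A4)(i) below. In that case, the proofs only need $P_x$ to be a smooth field of orthogonal projections onto subspaces of $T_xM$ that contain all sample gradients.

### 2.2 Riemannian stochastic optimization problem

Let $f=\frac1N\sum_{i=1}^Nf_i$ with smooth $f_i:M\to\mathbb R$. Put $g(x):=\operatorname{grad}f(x)$ and $L:=L_f$, and let $B$ bound all $\|\operatorname{grad}f_i(x)\|$. Let $\Sigma(x)$ be the covariance matrix of $\operatorname{grad}f_i(x)$ for a uniformly random index $i$. We call the noise *nondegenerate at* $x$ if $\Sigma(x)$ is positive definite on $T_xM$.

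The mini-batch gradient $g_k$ is the mean of $\operatorname{grad}f_i(x_k)$ over $b$ fresh independent uniform indices. Write $g_k=g(x_k)+\xi_k$, and let $\mathbb E_k$ be the expectation given the first $k-1$ batches. Then

$$
\xi_k\in T_{x_k}M,\qquad\|\xi_k\|\le2B,\qquad\mathbb E_k[\xi_k]=0,\qquad\mathbb E_k[\xi_k\xi_k^\top]=\Sigma(x_k)/b .
$$

### 2.3 Adaptive methods with untransported momentum

We study the framework of Sakai & Iiduka (2025, Algorithm 1) with a constant step size and an averaged first moment.

> **Algorithm 1.** Given $x_1\in M$, $\alpha>0$ and $\beta_k\in[0,1)$, set $m_0=0$. For $k=1,2,\dots$:
>
> 1. $m_k=\beta_km_{k-1}+(1-\beta_k)g_k\in\mathbb R^d$.
> 2. $H_k=\psi_k(g_1,\dots,g_k)$, a positive diagonal matrix.
> 3. $x_{k+1}=R_{x_k}\big(-\alpha P_{x_k}H_k^{-1}m_k\big)$.

Their AMSGrad (Algorithm 2 there) is the case in which $\beta_k$ is constant and $H_k=\operatorname{diag}(\sqrt{\hat v_k})+\epsilon I$, where $\hat v_k$ is the running maximum of an exponential average of the entrywise squares of the $g_k$.

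## 3 Convergence analysis

### 3.1 Assumptions and useful lemmas

Put $\gamma_k:=1-\beta_k$, and let $K$ be the number of iterations.

**Assumption 3.1.**

- **(A1)** $H_k^{-1}\in\mathcal W$ and $H_{k+1}^{-1}\preceq H_k^{-1}$ for all $k$. Here $0<\mu\le\nu$, and $\mathcal W$ consists either of the scalar matrices (*scalar case*) or of all diagonal matrices (*diagonal case*) $W$ with $\mu I\preceq W\preceq\nu I$.
- **(A2)** Either $\gamma_k=\gamma\in(0,1]$ for all $k$, or $\gamma_k=1/k$ for all $k$.
- **(A3)** Either $\alpha L\nu<1$, or $\sum_{k=1}^K\gamma_k\le1$.
- **(A4)** One of the following holds:
  - (i) we are in the scalar case, and $M$ lies in a sphere centered at the origin;
  - (ii) we are in the scalar case, and $M$ is a hypersurface that is strictly convex everywhere;
  - (iii) we are in the diagonal case, and $M$ is a unit sphere or a product of unit spheres.

(A1) is the condition used by Sakai & Iiduka. AMSGrad satisfies it with $\mu=(B+\epsilon)^{-1}$ and $\nu=\epsilon^{-1}$. Unless stated otherwise, constants $C$ may depend on $M$, $R$, the $f_i$, $\alpha$, $\mu$ and $\nu$. They never depend on $k$, $K$ or $\gamma$, and in this section they do not depend on $b$ or $x_1$.

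We rescale the momentum. Set $p_1:=0$, $W_1:=\nu I$ and

$$
h_k:=\sqrt{\alpha\gamma_k},\qquad p_{k+1}:=-\sqrt{\alpha/\gamma_k}\;m_k,\qquad W_{k+1}:=H_k^{-1},\qquad\delta_k:=\operatorname{tr}(W_k-W_{k+1}).
$$

Algorithm 1 becomes

$$
p_{k+1}=\rho_kp_k-h_kg_k,\qquad x_{k+1}=R_{x_k}(h_kP_{x_k}W_{k+1}p_{k+1}), \tag{3}
$$

with $\rho_k=1-\gamma$ or $\rho_k=\sqrt{1-1/k}$. In both cases, $\rho_k^2\le1-\gamma_k\le\rho_k$. Since $\|m_k\|\le B$ and $h_k$ is nonincreasing,

$$
h_k\|p_k\|\le\alpha B,\qquad\|p_{k+1}-p_k\|\le\gamma_k\|p_k\|+Bh_k\le2Bh_k . \tag{4}
$$

The state $z_k:=(x_k,p_k,W_k)$ is determined by the first $k-1$ batches. For $z=(x,p,W)\in M\times\mathbb R^d\times\mathcal W$, define

$$
u:=P_xWp,\qquad r^2:=\|u\|^2+\|g(x)\|^2,\qquad e:=f(x)+\tfrac12\langle p,Wp\rangle .
$$

We write $u_k,r_k,e_k$ for their values at $z_k$. A *test function* is a smooth function $F(z)$ that is polynomial in $p$ or has compact support. Its derivative along the frictionless flow $\dot x=u$, $\dot p=-g(x)$ is

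$$
\mathcal LF:=\mathrm D_xF[u]-\mathrm D_pF[g(x)] .
$$

Since $g(x)=P_xg(x)$, we have $\mathcal Le=0$.

**Lemma 3.2.** *Under (A1) and (A2), with $\zeta_k:=-\rho_kh_k\langle\xi_k,u_k\rangle$,*

$$
e_{k+1}\le e_k-\frac{1-\alpha L\nu}{2}\gamma_k\langle p_k,W_kp_k\rangle+2\alpha B^2\big((1+\alpha L\nu)\nu\gamma_k+\delta_k\big)+\zeta_k . \tag{5}
$$

*If (A3) also holds, then for all $q\ge1$ and $1\le J\le K$,*

$$
\max_{k\le K+1}\mathbb E\big[(1+\|p_k\|)^q\big]\le C_q,\qquad\sum_{k=J}^K\mathbb E\big[\delta_k(1+\|p_k\|)^q\big]\le C_q\Big(1+\sum_{k=J}^K\gamma_k\Big). \tag{6}
$$

**Lemma 3.3.** *Under (A1)–(A3), every test function $F$ satisfies*

$$
\Big|\sum_{k=J}^Kh_k\,\mathbb E[\mathcal LF(z_k)]\Big|\le C_F\Big(1+\sum_{k=J}^K\gamma_k\Big)\qquad(1\le J\le K).
$$

Both lemmas are proved in Appendix A.

### 3.2 Convergence analysis of Algorithm 1

By Lemma 3.3, it suffices to find a test function with $\mathcal LF\ge cr^2$ for some $c>0$. For a convex quadratic in Euclidean space this is impossible, because the frictionless flow has periodic orbits. On a curved manifold, the normal component of $p$ supplies such a function.

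**Lemma 3.4.**

*(a) The function $\Psi:=-\langle g(x),Wp\rangle$ satisfies*

$$
\mathcal L\Psi\ge\frac\mu2\|g(x)\|^2-C_0(1+\|p\|^2)\|u\|^2,
$$

*where $C_0$ is independent of $\alpha$.*

*(b) Under (A4), there are $\kappa>0$ and a smooth field $n(x,W)\perp T_xM$ such that $\Phi:=\langle n(x,W),p\rangle$ satisfies $\mathcal L\Phi\ge\kappa\|u\|^2$.*

*Proof.* (a) Differentiating $g=Pg$ gives $\mathrm Dg[u]=P\,\mathrm Dg[u]+(\mathrm DP[u])g$. Hence

$$
\mathcal L\Psi=\langle g,Wg\rangle-\langle\mathrm Dg[u],u\rangle-\langle(\mathrm DP[u])g,Wp\rangle\ge\mu\|g\|^2-C\|u\|^2-C\|p\|\|u\|\|g\|,
$$

and Young's inequality gives the claim.

(b) For any normal field we have $\langle n,g\rangle=0$, so

$$
\mathcal L\Phi=\langle\mathrm D_xn[u],p\rangle . \tag{7}
$$

In case (i), take $n=x$. With $W=wI$, we get $\mathcal L\Phi=\langle u,p\rangle=\|u\|^2/w\ge\|u\|^2/\nu$.

In case (ii), take the unit normal field with $A_n\succ0$. Then $\mathrm D_xn[u]=A_nu$, so $\mathcal L\Phi=\langle A_nu,u\rangle/w$. Compactness gives $\kappa$.

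In case (iii), it suffices to treat one sphere and add the resulting functions over the factors. Put $H:=W^{-1}$ and $n:=x/\sqrt{\langle x,Hx\rangle}$. Then

$$
\mathrm D_xn[u]=\frac{\tilde u}{\sqrt{\langle x,Hx\rangle}},\qquad\tilde u:=u-\frac{\langle x,Hu\rangle}{\langle x,Hx\rangle}x .
$$

We have $\langle\tilde u,Hx\rangle=0$, and $Wp-\tilde u$ is a multiple of $x$. Therefore $\langle\tilde u,p\rangle=\langle\tilde u,H\tilde u\rangle$. Since $u\perp x$, we also have $\|\tilde u\|\ge\|u\|$. Thus $\mathcal L\Phi\ge(\sqrt\mu/\nu)\|u\|^2$. ∎

**Theorem 3.5.** *Under (A1)–(A4), the sequence generated by Algorithm 1 satisfies*

$$
\sum_{k=J}^K\sqrt{1-\beta_k}\;\mathbb E\big[\|\operatorname{grad}f(x_k)\|^2+\|u_k\|^2\big]\le C\Big(1+\sum_{k=J}^K(1-\beta_k)\Big)\qquad(1\le J\le K).
$$

**Remark.** This has the form of the classical bound for RSGD, with $\sqrt{1-\beta_k}$ in the role of the step size. The actual step size $\alpha$ is fixed.

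*Proof.* Let $F:=\Lambda(1+e-\min f)\Phi+\Psi$ with $\Lambda>0$. Since $\mathcal Le=0$, Lemma 3.4 gives

$$
\mathcal LF\ge\Big(\Lambda\kappa\big(1+\tfrac\mu2\|p\|^2\big)-C_0(1+\|p\|^2)\Big)\|u\|^2+\frac\mu2\|g(x)\|^2 .
$$

For large $\Lambda$, the right-hand side is at least $\frac\mu2r^2$. Apply Lemma 3.3 and recall that $h_k=\sqrt{\alpha(1-\beta_k)}$. ∎

The next two theorems treat constant and increasing momentum, respectively.

**Theorem 3.6.** *Suppose that (A1) and (A4) hold and that $\beta_k=\beta$. If $\alpha L\nu<1$, then for all $\beta\in[0,1)$, $K\ge1$ and $b\ge1$,*

$$
\mathcal E_K\le C\Big(\frac1{K\sqrt{1-\beta}}+\sqrt{1-\beta}\Big).
$$

*Moreover, for every $\alpha>0$, the choice $\beta=1-1/K$ gives $\mathcal E_K=\mathcal O(1/\sqrt K)$.*

*Proof.* (A3) holds in both situations. Take $J=1$ in Theorem 3.5 and divide by $K\sqrt{1-\beta}$. ∎

**Theorem 3.7.** *Suppose that (A1) and (A4) hold, that $\alpha L\nu<1$, and that $m_k=\frac1k\sum_{j\le k}g_j$. Then $\mathcal E_K=\mathcal O(1/\sqrt K)$ for every $b\ge1$.*

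*Proof.* Here $\gamma_k=1/k$. For $J\le k<2J$, the $\gamma_k$ sum to at most $1$, and $\sqrt{\gamma_k}\ge(2J)^{-1/2}$. Theorem 3.5 yields $\sum_{k=J}^{2J-1}\mathbb E\|g(x_k)\|^2\le C\sqrt J$. Sum this over the powers of two $J\le K$. ∎

## 4 Sharpness of the analysis

In this section, $\gamma_k=\gamma$ and $h:=\sqrt{\alpha\gamma}$. Except in Theorem 4.5(a), we take $H_k=I$ and $\mu=\nu=1$, and omit $W$. Define the occupation measure $\pi$ and the operator $\mathcal G$ by

$$
\pi(F):=\frac1K\sum_{k=1}^K\mathbb E[F(z_k)],\qquad\mathcal GF:=\frac1{2b}\operatorname{tr}\big(\Sigma(x)\mathrm D_p^2F\big)-\frac1\alpha\mathrm D_pF[p].
$$

Thus $\mathcal E_K=\pi(\|g\|^2)$.

We consider sequences of runs that satisfy (A3), in which only $\gamma$ and $K$ vary, with $\gamma\to0$ and $\gamma K\ge1$. By (6), every such sequence has a subsequence and a probability measure $\pi_0$ such that $\pi(F)\to\pi_0(F)$ for all continuous $F$ of polynomial growth. We always pass to such a subsequence.

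**Lemma 4.1.** *Every test function $F$ satisfies*

$$
\frac{\pi(\mathcal LF)}h+\pi(\mathcal GF)=\frac{\mathbb E[F(z_{K+1})]-F(z_1)}{\alpha\gamma K}+\mathcal O\Big(\sqrt{\pi(r^2\mathbf 1_{\operatorname{supp}F})}+h\Big).
$$

The set $\{r=0\}$ consists of the pairs $(x_\circ,n)$ with $g(x_\circ)=0$ and $n\perp T_{x_\circ}M$. With $Q:=\operatorname{Hess}f(x_\circ)$, call such a pair *stable* if all eigenvalues of

$$
\mathcal J_n(y,w):=(w,\,-Qy-A_nw),\qquad y,w\in T_{x_\circ}M,
$$

have negative real part.

**Lemma 4.2.** *Let $U\subset M\times\mathbb R^d$ be open, and suppose that $\pi(r^2\mathbf 1_U)=\mathcal O(h)$. Then $r=0$ holds $\pi_0$-almost everywhere on $U$. If $x_\circ$ is a nondegenerate critical point with nondegenerate noise, then $\pi_0$-almost every pair $(x_\circ,n)\in U$ is stable.*

Both lemmas are proved in Appendix B.

### 4.1 The exact floor on the sphere

**Theorem 4.3.** *Let $M=\mathbb S^{d-1}$, $H_k=I$ and $\alpha L<1$. Suppose that every critical point of $f$ is nondegenerate and has nondegenerate noise. Suppose also that each of $f$, $\operatorname{tr}\Sigma$ and $\operatorname{tr}(Q\Sigma)$, where $Q=\operatorname{Hess}f$, takes a single value on the set of local minimizers. Then, with these values,*

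$$
\frac{\mathcal E_K}{\sqrt{1-\beta}}\longrightarrow\frac{\operatorname{tr}(Q\Sigma)}{\sqrt{2b\operatorname{tr}\Sigma}}\qquad\text{as }\beta\to1\text{ and }(1-\beta)K\to\infty .
$$

The condition on local minimizers holds if there is only one. It also holds for rank-one PCA with distinct eigenvalues, where the two minimizers differ by a sign.

*Proof.* Normalize $\min f=0$. Theorem 3.5 gives $\pi(r^2)=\mathcal O(h)$. By Lemma 4.1 and (6), every test function satisfies

$$
\lim\pi(\mathcal LF)/h=-\pi_0(\mathcal GF). \tag{8}
$$

Put $s:=\langle x,p\rangle$, so that $p=u+sx$. Along the frictionless flow,

$$
\nabla_tu=-g(x)-su,\qquad\dot s=\|u\|^2, \tag{9}
$$

where $\nabla_t$ is the covariant derivative.

*Step 1: the support of $\pi_0$.* At $(x_\circ,sx_\circ)$, the eigenvalues of $\mathcal J_{sx_\circ}$ solve $\lambda^2+s\lambda+\lambda'=0$, where $\lambda'$ runs over the eigenvalues of $Q$. Stability therefore means $s>0$ and $Q\succ0$. By Lemma 4.2, $\pi_0$ is concentrated on pairs with $s>0$ and $x_\circ$ a local minimizer, so $f(x_\circ)=0$. Define

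$$
s_\star:=\sqrt{\frac{\alpha\operatorname{tr}\Sigma}{2b}},\qquad\bar s:=s-s_\star,\qquad\bar e:=e-\frac{s_\star^2}2 .
$$

At these pairs, $e=s^2/2$ and $\Sigma p=0$, so $\mathcal G(\bar e^2)=-(s^2-s_\star^2)^2/\alpha$. Since $\mathcal L(\bar e^2)=0$, equation (8) shows that $\bar s=\bar e=0$ holds $\pi_0$-almost everywhere.

*Step 2: excursions are negligible.* The function $F=\bar s^3/3+\bar s\bar e^2$ has $\mathcal LF=(\bar s^2+\bar e^2)\|u\|^2$. Its first and second derivatives vanish where $\bar s=\bar e=0$. Hence (8) gives

$$
\pi\big((\bar s^2+\bar e^2)\|u\|^2\big)=o(h).
$$

We have $f+\frac12\|u\|^2=\bar e-s_\star\bar s-\frac12\bar s^2$ and $f\ge0$. Consequently, for each $\varepsilon>0$ there is $C_\varepsilon$ with $f+\|u\|+|\bar s|\le\varepsilon+C_\varepsilon(\bar s^2+\bar e^2)$. Together with $\pi(\|u\|^2)=\mathcal O(h)$, this yields

$$
\pi\big((f+\|u\|+|\bar s|)\|u\|^2\big)=o(h). \tag{10}
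$$

*Step 3: the constant.* Write $Q_x:=\operatorname{Hess}f(x)$. From (9) and $\nabla_tg=Q_xu$,

$$
\begin{aligned}
\mathcal L\big(\langle g,u\rangle+sf\big)&=\langle Q_xu,u\rangle-\|g\|^2+f\|u\|^2,\\
\mathcal L\big(\langle Q_xu,u\rangle+\|g\|^2\big)&=-2s\langle Q_xu,u\rangle+\mathcal O(\|u\|^3).
\end{aligned}
$$

Thus $F:=\langle g,u\rangle+sf+(\langle Q_xu,u\rangle+\|g\|^2)/(2s_\star)$ satisfies

$$
\mathcal LF=-\|g\|^2+\mathcal O\big((f+\|u\|+|\bar s|)\|u\|^2\big).
$$

On the support of $\pi_0$, we have $\mathrm D_pF=0$ and $\mathcal GF=\operatorname{tr}(Q\Sigma)/(2bs_\star)$. By (8) and (10), $\mathcal E_K/h\to\operatorname{tr}(Q\Sigma)/(2bs_\star)$. This limit is the same for all subsequences. Substituting $h$ and $s_\star$ gives the claim. ∎

**Remark.** For comparison, SGD with a small step size $\eta$ has the floor $\eta\operatorname{tr}(Q\Sigma)/(2b)$ to leading order (Yaida, 2019). Theorem 4.3 corresponds to

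$$
\eta=\sqrt{\frac{2b(1-\beta)}{\operatorname{tr}\Sigma}}\sim\Big(\sum_{j\ge0}\beta^{2j}\,\frac{\operatorname{tr}\Sigma}b\Big)^{-1/2}.
$$

This is a step size of RMSProp type with $\beta_2=\beta^2$, although the algorithm stores no second moment.

### 4.2 Transported momentum

Replace step 1 of Algorithm 1 by $m_k=\beta\,\mathcal T_{k-1}m_{k-1}+(1-\beta)g_k$. Here $\mathcal T_k:T_{x_k}M\to T_{x_{k+1}}M$ is either the projection $P_{x_{k+1}}$ or parallel transport along a shortest geodesic. With $\eta_k=-\alpha m_k$, compactness gives, for both choices,

$$
\|\mathcal T_kv-v\|\le C\|\eta_k\|\|v\|,\qquad(1-C\|\eta_k\|^2)\|v\|^2\le\|\mathcal T_kv\|^2\le\|v\|^2 . \tag{11}
$$

**Theorem 4.4.** *Let $H_k=I$ and $\alpha L<1$. Suppose that $f$ has finitely many critical points and that $\Sigma\ne0$ at each of them. Then the transported method satisfies $\liminf\mathcal E_K>0$ as $\beta\to1$ and $(1-\beta)K\to\infty$.*

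*Proof.* With $p_{k+1}:=-\sqrt{\alpha/\gamma}\,\mathcal T_km_k$, the method reads

$$
\tilde p_k=\beta p_k-hg_k,\qquad x_{k+1}=R_{x_k}(h\tilde p_k),\qquad p_{k+1}=\mathcal T_k\tilde p_k .
$$

We still have $h\|p_k\|\le\alpha B$. The proof of (5) applies with $\tilde p_k$ in place of $p_{k+1}$, and $\|p_{k+1}\|\le\|\tilde p_k\|$. Hence (5) and the moment bounds remain valid. Suppose that $\mathcal E_K\to0$ along a subsequence. Then $\pi_0$ is concentrated on pairs $(x_\circ,p)$ with $g(x_\circ)=0$ and $p\in T_{x_\circ}M$.

Choose a smooth $Z:M\to\mathbb R^d$ equal to $x-x_\circ$ near each critical point $x_\circ$. By (2) and (11), with $\omega_k$ a polynomial in $\|p_k\|$,

$$
\langle Z(x_{k+1}),p_{k+1}\rangle-\langle Z(x_k),p_k\rangle=h\langle\mathrm DZ(x_k)[p_k],p_k\rangle+\mathcal O\big((h\|Z(x_k)\|+h^2)\omega_k\big).
$$

Take expectations, sum, and divide by $hK\to\infty$. On the support of $\pi_0$, we have $Z=0$ and $\mathrm DZ[p]=p$. Thus $\pi_0(\|p\|^2)=0$.

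On the other hand,

$$
\mathbb E_k\Big[h\langle g(x_k),\tilde p_k\rangle+\tfrac12\|\tilde p_k\|^2\Big]=\frac{\beta^2}2\|p_k\|^2-\frac{h^2}2\|g(x_k)\|^2+\frac{h^2}{2b}\operatorname{tr}\Sigma(x_k).
$$

Combining this with (2) and (11) gives

$$
\mathbb E_k[e_{k+1}]-e_k\ge h^2\Big(\frac{\operatorname{tr}\Sigma(x_k)}{2b}-C\big(\|g(x_k)\|^2+\|p_k\|^2+\|p_k\|^4+h^2\big)\Big).
$$

Take expectations, sum, and divide by $h^2K\to\infty$. We obtain $\pi_0(\operatorname{tr}\Sigma)\le0$, a contradiction. ∎

### 4.3 The role of strict convexity

**Theorem 4.5.** *Let $x_\star$ be a nondegenerate local minimizer of $f$, let (A1) hold, and let $\beta=1-1/K$. For every sufficiently small fixed $\alpha>0$ and every $x_1$ sufficiently close to $x_\star$, the following hold as $K\to\infty$.*

*(a) Suppose that we are in the scalar case and $M$ is strictly convex at $x_\star$, or that we are in the diagonal case and $M$ lies in a sphere centered at the origin. Then $\mathcal E_K=\mathcal O(1/\sqrt K)$.*

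*(b) Suppose that $M$ is not strictly convex at $x_\star$, that $H_k=I$, that $\operatorname{Hess}f(x_\star)=I$, and that the noise is nondegenerate at $x_\star$. Then $\sqrt K\,\mathcal E_K\to\infty$.*

Objectives as in (b) exist at every $x_\star$: take $f_i(x)=\frac12\|x-x_\star-v_i\|^2$, where $v_i$ runs over the $2d$ signed coordinate vectors. Together with Theorem 3.6, this characterizes hypersurfaces. For $H_k=I$ and $\beta=1-1/K$, the rate $\mathcal O(1/\sqrt K)$ holds for all objectives, step sizes and initial points if and only if the hypersurface is strictly convex everywhere.

*Proof.* Normalize $f(x_\star)=0$. Fix $\varrho>0$ such that $\|x-x_\star\|^2\le Cf(x)$ and $\|x-x_\star\|\le C\|g(x)\|$ whenever $\|x-x_\star\|\le\varrho$. Define

$$
U_a:=\{z:\|x-x_\star\|<\varrho,\ e(z)<a\},\qquad\tau:=\min\{k:z_k\notin U_a\}.
$$

We choose $a>0$ small and independent of $\alpha$. On $U_{3a}$ we then have $\|x-x_\star\|\le\varrho/2$ and $\|p\|^2\le6a/\mu$.

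Each step has length $\mathcal O(\alpha)$, so for small $\alpha$ we have $e_\tau\ge a$ whenever $\tau<\infty$. Since $\gamma K=1$ and $\sum_k\delta_k\le d\nu$, inequality (5) with $\alpha L\nu\le1$ gives

$$
e_k\le f(x_1)+2\alpha\nu B^2(d+2)+\sum_{j<k}\zeta_j\qquad(k\le K).
$$

Take $\alpha$ and $f(x_1)$ so small that the first two terms sum to at most $a/2$. Chebyshev's inequality for the martingale sum $\sum_{j\le K}\zeta_j\mathbf 1_{j<\tau}$ yields

$$
\mathbb P(\tau\le K)\le\frac{16B^2h^2}{a^2}\sum_{k=1}^K\mathbb E\big[\|u_k\|^2\mathbf 1_{k<\tau}\big]. \tag{12}
$$

(a) Write $P_\star:=P_{x_\star}$. Choose a normal vector $n_\star$ with $A:=A_{n_\star}\succ0$, taking $n_\star=x_\star$ in the diagonal case. Let $S_W$ be the restriction of $P_\star W$ to $T_{x_\star}M$. Both $S_W$ and $A$ are positive definite, and one of them is scalar. Hence $S_W^{-1}A\succeq\kappa I$ for some $\kappa>0$ and all $W\in\mathcal W$. Define

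$$
E_W:=WS_W^{-1}AP_\star,\qquad n(x,W):=(I-P_x)\big(n_\star+E_W(x-x_\star)\big).
$$

For $y\in T_{x_\star}M$, we have $P_\star E_Wy=Ay$, and therefore

$$
\mathrm D_xn(x_\star,W)[y]=Ay+(I-P_\star)E_Wy=E_Wy .
$$

By (7), the function $\Phi:=\langle n(x,W),p\rangle$ satisfies

$$
\mathcal L\Phi=\langle S_W^{-1}AP_\star u,\,P_\star Wp\rangle+\mathcal O\big(\|x-x_\star\|\|u\|\|p\|\big).
$$

Moreover, $P_\star Wp=P_\star u+\mathcal O(\|x-x_\star\|\|p\|)$ and $P_\star u=u+\mathcal O(\|x-x_\star\|\|u\|)$. Thus, on $U_a$,

$$
\mathcal L\Phi\ge\kappa\|u\|^2-C\|p\|\|u\|\|g(x)\|,
$$

with $C$ independent of $\alpha$ and $a$. Let $F:=\Lambda\Phi+\Psi$ with $\Lambda\kappa=2C_0+\mu/2$. By Lemma 3.4(a), $\mathcal LF\ge\frac\mu4r^2$ on $U_a$ if $a$ is small enough.

Multiply the one-step expansion (15) of Appendix A by $\mathbf 1_{k<\tau}$, take expectations and sum. By (4), the $p_k$ with $k\le\tau$ are uniformly bounded, so

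$$
h\sum_{k=1}^K\mathbb E\big[r_k^2\mathbf 1_{k<\tau}\big]\le C .
$$

Then (12) gives $\mathbb P(\tau\le K)\le Ch$. Hence $\mathcal E_K\le C/(hK)+B^2\,\mathbb P(\tau\le K)=\mathcal O(1/\sqrt K)$.

(b) We have $\|u\|^2\le2a$ on $U_a$, and $h^2K=\alpha$. By (12), $\mathbb P(\tau\le K)\le32B^2\alpha/a\le1/2$ for small $\alpha$. Therefore $\pi(U_a)\ge1/2$. The closure of $U_a$ lies in $U_{2a}$, so every limit satisfies $\pi_0(U_{2a})\ge1/2$.

Suppose that $\pi(\|g\|^2)=\mathcal O(h)$ along a subsequence. For $Z(x):=P_x(x-x_\star)$, we have $\mathrm DZ[u]=u+(\mathrm DP_x[u])(x-x_\star)$. Hence

$$
\mathcal L\langle Z,p\rangle\ge\tfrac12\|u\|^2-C\|g\|^2\quad\text{on }U_{3a}.
$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ below $2a$ and to $0$ above $3a$. Apply Lemma 3.3 to the function that equals $\chi(e)\langle Z,p\rangle$ on $U_{3a}$ and vanishes elsewhere. Since $\mathcal Le=0$ and $1/(hK)=h/\alpha$, we obtain $\pi(r^2\mathbf 1_{U_{2a}})=\mathcal O(h)$.

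By Lemma 4.2, some pair $(x_\star,n)$ must be stable. However, every $A_n$ has an eigenvalue $\lambda'\le0$. Since $Q=I$, the roots of $\lambda^2+\lambda'\lambda+1=0$ are eigenvalues of $\mathcal J_n$, and their sum is nonnegative. So no pair is stable, a contradiction. ∎

## 5 Conclusion

The normal component of an untransported momentum acts as a friction that adjusts itself to the gradient noise. Under (A4), it reduces the noise floor to $\mathcal O(\sqrt{1-\beta})$ at a fixed step size and batch size. This order is exact on the sphere, and transporting the momentum restores a positive floor. The constants in Section 3 are not optimized and may depend on the dimension. For entrywise AMSGrad on the Stiefel manifold, we have proved only the local statement of Theorem 4.5(a), and we do not know whether the global statement holds.

## A Proofs of Lemmas 3.2 and 3.3

*Proof of Lemma 3.2.* Write $W=W_{k+1}$ and $\|v\|_W^2=\langle v,Wv\rangle$. From $\rho_kp_k=p_{k+1}+h_kg_k$ and (2),

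$$
\begin{aligned}
\tfrac12\|p_{k+1}\|_W^2&\le\tfrac12\rho_k^2\|p_k\|_W^2-h_k\langle g_k,Wp_{k+1}\rangle,\\
f(x_{k+1})&\le f(x_k)+h_k\langle g(x_k),Wp_{k+1}\rangle+\tfrac12L\nu h_k^2\|p_{k+1}\|_W^2 .
\end{aligned}
$$

Adding these and using $\rho_k^2\le1-\gamma_k$ and $W\preceq W_k$, we get

$$
e_{k+1}\le e_k-\frac{\gamma_k}2\|p_k\|_{W_k}^2-h_k\langle\xi_k,Wp_{k+1}\rangle+\frac{\alpha L\nu\gamma_k}2\|p_{k+1}\|_W^2 . \tag{13}
$$

By (4), $\|p_{k+1}\|_W^2\le\|p_k\|_{W_k}^2+3\alpha\nu B^2$. Since $\xi_k=P_{x_k}\xi_k$ and $\|W_k-W\|\le\delta_k$,

$$
\begin{aligned}
-h_k\langle\xi_k,Wp_{k+1}\rangle&=\zeta_k+\rho_kh_k\langle\xi_k,(W_k-W)p_k\rangle+h_k^2\langle\xi_k,Wg_k\rangle\\
&\le\zeta_k+2\alpha B^2(\delta_k+\nu\gamma_k).
\end{aligned}
$$

Substituting both bounds into (13) proves (5).

Next, let $V_k:=1+e_k-\min f+(1+2\alpha B^2)\operatorname{tr}W_k$ and $c:=1-\alpha L\nu$. Then $V_k\ge1$, and $V_k-\frac12\|p_k\|_{W_k}^2$ is positive and bounded. By (5),

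$$
V_{k+1}+\delta_k\le V_k+X_k,\qquad X_k:=\gamma_k(C-cV_k)+\zeta_k .
$$

By (4), $\gamma_kV_k\le C$, and hence $X_k^2\le C\gamma_kV_k\le C'$. Raise the last display to an integer power $q\ge1$ and expand both sides. The terms of degree at least two in $X_k$ are bounded by $C_q\gamma_kV_k^{q-1}$. Since $\mathbb E_k[\zeta_k]=0$,

$$
\mathbb E[V_{k+1}^q]+\mathbb E[\delta_kV_{k+1}^{q-1}]\le(1-qc\gamma_k)\mathbb E[V_k^q]+C_q\gamma_k\mathbb E[V_k^{q-1}]. \tag{14}
$$

If $c>0$, the right-hand side is at most $(1-c\gamma_k/2)\mathbb E[V_k^q]+C_q'\gamma_k$, so $\mathbb E[V_k^q]$ is bounded for all $k$. For any $c$, it is at most $(1+C_q'\gamma_k)\mathbb E[V_k^q]$, which bounds $\mathbb E[V_k^q]$ for $k\le K+1$ when $\sum_{k\le K}\gamma_k\le1$. This proves the first part of (6).

For the second part, sum (14) from $J$ to $K$ and use $1+\|p_k\|^2\le CV_{k+1}$, which follows from (4). ∎

*Proof of Lemma 3.3.* Extend $F$ smoothly to $x\in\mathbb R^d$ by using a tubular neighborhood and a cutoff. Its derivatives grow at most polynomially in $p$. Let $\omega_k$ denote a quantity of the form $C(1+\|p_k\|)^q$. By (2)–(4),

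$$
x_{k+1}-x_k=h_ku_k+\mathcal O\big((\gamma_k+\delta_k)\omega_k\big),\qquad p_{k+1}-p_k=-h_kg_k+\mathcal O(\gamma_k\omega_k),
$$

and $\|W_{k+1}-W_k\|\le\delta_k\le d\nu$. Taylor's theorem gives

$$
F(z_{k+1})-F(z_k)=h_k\mathcal LF(z_k)-h_k\mathrm D_pF(z_k)[\xi_k]+\mathcal O\big((\gamma_k+\delta_k)\omega_k\big). \tag{15}
$$

The term containing $\xi_k$ has conditional mean zero. Take expectations, sum from $J$ to $K$, and apply (6). ∎

## B Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* The tangent step is $h(1-\gamma)u_k-h^2g_k$, and $\gamma=h^2/\alpha$. Hence

$$
\begin{aligned}
x_{k+1}-x_k&=hu_k-h^2\xi_k+\mathcal O\big((h^2r_k+h^3)\omega_k\big),\\
p_{k+1}-p_k&=-hg(x_k)-h\xi_k-h^2p_k/\alpha .
\end{aligned}
$$

In particular, $z_{k+1}-z_k=(0,-h\xi_k)+\mathcal O((hr_k+h^2)\omega_k)$. Expand $F$ to second order at $z_k$. The remainder is $\mathcal O(h^3\omega_k)$, and the Taylor coefficients vanish outside $\operatorname{supp}F$. Therefore

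$$
\mathbb E_k[F(z_{k+1})]-F(z_k)=h\mathcal LF(z_k)+h^2\mathcal GF(z_k)+\mathcal O\big((h^2r_k\mathbf 1_{\operatorname{supp}F}(z_k)+h^3)\omega_k\big).
$$

Take expectations, sum, and divide by $h^2K=\alpha\gamma K$. The Cauchy–Schwarz inequality and (6) bound the error. ∎

*Proof of Lemma 4.2.* The function $r^2\mathbf 1_U$ is nonnegative and lower semicontinuous, so $\pi_0(r^2\mathbf 1_U)=0$. For the second claim, it suffices to show that $\pi_0(\mathcal C)=0$ for every compact set $\mathcal C\subset U$ of pairs $(x_\circ,n)$ that are not stable.

Put $P_\circ:=P_{x_\circ}$. Near $\mathcal C$, use the coordinates

$$
Y=(y,w):=\big(P_\circ(x-x_\circ),\,P_\circ u\big),\qquad n:=(I-P_\circ)p .
$$

Since $Q$ is invertible, $\|Y\|$ and $r$ are comparable there. We have $u=w+\mathcal O(\|Y\|^2)$, $p=n+\mathcal O(\|Y\|)$ and $\mathcal Lu=(\mathrm DP_x[u])p-g(x)$. It follows that

$$
\mathcal LY=\mathcal J_nY+\mathcal O(\|Y\|^2),\qquad\mathcal Ln=\mathcal O(\|Y\|^2). \tag{16}
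$$

Fix $\varepsilon\in(0,1)$. Below, $C$ is independent of $\varepsilon$. For $(x_\circ,n_0)\in\mathcal C$, choose a complex left eigenvector $\ell=(\ell_1,\ell_2)$ of $\mathcal J_{n_0}$ whose eigenvalue $\lambda$ has $\operatorname{Re}\lambda\ge0$. The eigenvalue equation gives $\ell_1=\ell_2(A_{n_0}+\lambda I)$. We may thus normalize $\|\ell_2\|=1$, and then $\|\ell\|\le C$. The quadratic form $q(Y):=|\ell Y|^2$ satisfies

$$
\mathrm Dq(Y)[\mathcal J_{n_0}Y]=2\operatorname{Re}\lambda\;q(Y)\ge0 .
$$

Hence $\mathrm Dq(Y)[\mathcal J_nY]\ge-\varepsilon\|Y\|^2$ for all $n$ in a ball around $n_0$. Take this ball of radius at most one, and so small that $(x_\circ,n)\in U$ on it.

Cover $\mathcal C$ by finitely many such balls, with forms $q_j$. Choose smooth functions $\chi_j(n)\ge0$, compactly supported in these balls, such that $\sum_j\chi_j\le1$ with equality on $\mathcal C$. By (16), the function $G:=\sum_j\chi_j(n)q_j(Y)$ satisfies

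$$
0\le G\le C\|Y\|^2,\qquad\mathcal LG\ge-\varepsilon\|Y\|^2-C_\varepsilon\|Y\|^3 .
$$

For any $t_0>0$, the divergence of $\int_0^{t_0}dt/t$ provides a smooth $\theta:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes for $t\ge t_0$, and satisfies $|t\theta'(t)|\le\varepsilon$. Put $F:=\theta(\|Y\|^2)G$, extended by zero. By (16), $|\mathcal L(\|Y\|^2)|\le C\|Y\|^2$. For small $t_0$, the function $F$ therefore has compact support in $U$ and satisfies

$$
0\le F\le\varepsilon,\qquad\mathcal LF\ge-C\varepsilon\,r^2\mathbf 1_U .
$$

Lemma 4.1, together with $\gamma K\ge1$ and $\pi(r^2\mathbf 1_U)=\mathcal O(h)$, gives $\pi_0(\mathcal GF)\le C\varepsilon$.

On $\operatorname{supp}F$, the measure $\pi_0$ is concentrated on $\{Y=0\}$. There we have $\mathrm D_pF=0$ and $\mathcal GF\ge(\sigma_\circ^2/b)\sum_j\chi_j(n)$, where $\sigma_\circ^2>0$ is the smallest eigenvalue of $\Sigma(x_\circ)$ on $T_{x_\circ}M$. Thus $\sigma_\circ^2\,\pi_0(\mathcal C)/b\le C\varepsilon$. Letting $\varepsilon\to0$ gives $\pi_0(\mathcal C)=0$. ∎
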